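\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{Can One-Point Residual Feedback Be Accelerated,\\ and Must Its Sample Complexity Depend on the Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-point residual feedback queries one function value per iteration and estimates the gradient from the difference of two consecutive answers. For smooth convex Lipschitz objectives on $\RR^d$, Ye and Chang proved that $\cO(d\eps^{-3/2})$ exact values or $\cO(d^2\eps^{-3})$ noisy values suffice. We improve both bounds with one momentum method, which keeps the residual estimator and a constant smoothing radius and needs no bound on the gradient.

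With exact values, the method uses $\cO(d\eps^{-1/2})$ queries for $\eps\gtrsim d^{-2}$, matching the known lower bound for all randomized algorithms. Restarts give the same rate up to logarithms for smaller $\eps$, and linear convergence under strong convexity. With noise of bounded variance, the method uses $\cO(d\tau\eps^{-3})$ queries, where $\tau$ bounds the trace of the Hessian. If the noise has a bounded fourth moment, the factor $d$ improves to $\min\{d,\tau/\eps\}$. The resulting dimension-free bound $\cO(\tau^2\eps^{-4})$ is minimax optimal for $d\ge\tau/\eps$.
\end{abstract}

\section{Introduction}

We study the unconstrained problem
\begin{equation}
\min_{x\in\RR^d} f(x),\qquad f(x)=\EE_\xi[f(x,\xi)],
\end{equation}
where $f$ is convex and $L$-smooth and has a minimizer within distance $R$ of the initial point. A query at $x$ returns $f(x,\xi)$ for a fresh $\xi$. The deterministic problem is the case $f(x,\xi)=f(x)$. For a target precision $\eps$ we write $Q=LR^2/\eps$.

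Zeroth-order (ZO) methods with \emph{two-point feedback} use two values for each gradient estimate. They need $\cO(dQ)$ exact values, or $\cO(d\sqrt Q)$ with acceleration \citep{ns}. No randomized algorithm improves on the order $d\min\{d,\sqrt Q\}$ \citep{dorn}. Methods with \emph{one-point feedback} update after every query, and their classical estimator \citep{fkm} has a large variance. \citet{zhang} reduce it by subtracting the previous answer:
\begin{equation}\label{eq:res}
g_t=\frac{f(x_t+\alpha u_t,\xi_t)-f(x_{t-1}+\alpha u_{t-1},\xi_{t-1})}{\alpha}\,u_t,\qquad u_t\sim\mathcal N(0,I_d).
\end{equation}
\citet{ctl} add momentum to this \emph{residual feedback} and obtain $\cO(d^{3/2}\eps^{-3/2})$. Other single-query schemes use complex evaluations of analytic functions \citep{jyk} or regression on past values \citep{cr}.

The closest work is that of \citet{yc}. Their Theorem~1 and Corollary~2 give $\cO(d\eps^{-3/2})$ exact values for a globally Lipschitz objective, provided the number of iterations is at least of order $d^4$. The exponent $3/2$ arises because the step size must shrink with the radius $\alpha$. With noise they obtain $\cO(d^2\eps^{-3})$, and they ask for broader conditions under which the dependence on $d$ is linear. Some condition is needed, because of the $\Omega(d^2\eps^{-2})$ lower bound of \citet{shamir}. For queries confined to a ball, even $d^2\eps^{-3}$ is optimal when $\eps\gtrsim d^{-1/2}$, as \citet{odg} show by building on \citet{rh}.

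\textbf{Can residual feedback reach the optimal accelerated rate, and when can it avoid the factor $d^2$ under noise?} It can reach that rate, and a bound $\tau$ on the trace of the Hessian removes one or both factors of $d$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:cvx}) is that $\cO(N(\eps))$ queries give expected error $\eps$, where
\begin{equation}\label{eq:N}
N(\eps)=d_\eps\sqrt{\frac{LR^2}{\eps}}
+\Big(\frac{d_\eps L\tau R^4}{\eps^2}\Big)^{1/3}
+\frac{d_\eps\sqrt{L\tau}\,R^2\sigma}{\eps^2}
+\frac{d_\eps\,\tau R^2\sigma^2}{\eps^3}.
\end{equation}
Here $d_\eps=d$ if the noise has variance at most $\sigma^2$, and $d_\eps=\min\{d,\tau R^2/\eps\}$ if its fourth moment is at most $\sigma^4$. The choice $\tau=dL$ is always valid. Tables~\ref{tb:det} and~\ref{tb:sto} compare the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
Feedback & Reference & convex & $\mu$-strongly convex\\
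\midrule
two-point & \citet{ns} & $d\eps^{-1/2}$ & $d\mu^{-1/2}\log\frac1\eps$\\
\midrule
residual & \citet{zhang} & $d^3\eps^{-3/2}$ & --\\
residual & \citet{ctl} & $d^{3/2}\eps^{-3/2}$ & --\\
residual & \citet{yc} & $d\eps^{-3/2}$ & $d\mu^{-1}\eps^{-1/2}\log\frac1\eps$\\
\midrule
residual & \textbf{This paper} & $d\eps^{-1/2}$ & $d\mu^{-1/2}\log\frac1\eps\,\log\log\frac1\eps$\\
\bottomrule
\end{tabular}
\caption{Exact values, $L=R=1$. The last row is for $\eps\ge d^{-2}$ and $\mu\ge d^{-2}$, respectively. Corollaries~\ref{cor:sc} and~\ref{cor:high} cover the other ranges.}\label{tb:det}
\end{table}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Reference & convex & $\mu$-strongly convex\\
\midrule
\citet{yc} & $d^2\eps^{-3}$ & $d^2\mu^{-2}\eps^{-2}$\\
\citet{odg}, on a ball & $\min\{d^2\eps^{-3},d^{2.71}\eps^{-2}\}$ & $\min\{d^2\mu^{-1},d^{2.71}\}\eps^{-2}$\\
\midrule
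\textbf{This paper}, bounded variance & $d\tau\eps^{-3}$ & $d\tau\mu^{-1}\eps^{-2}$\\
\textbf{This paper}, bounded fourth moment & $\min\{d,\tau/\eps\}\,\tau\eps^{-3}$ & $\min\{d,\tau/\mu\}\,\tau\mu^{-1}\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{Noisy values, $L=R=\sigma=1$, so that $1\le\tau\le d$. Logarithms are omitted; our convex bounds have none.}\label{tb:sto}
\end{table}

With exact values, a two-point method can be run one query at a time. Table~\ref{tb:det} is therefore a statement about the estimator \eqref{eq:res}, and it does not lower the oracle complexity. Table~\ref{tb:sto} gives query bounds that, to our knowledge, were not known for any algorithm. Trace conditions have been used with exact two-point differences \citep{yue,trace}, where the radius can be arbitrarily small. Independent noise rules out that choice.

The paper makes three contributions.
\begin{itemize}
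\item[(i)] \textbf{Acceleration with a stale baseline.} The two values in \eqref{eq:res} belong to different iterates, so each step feeds into the variance of the next. We control this effect with a gradient bound that improves as the method converges. The step size can then grow while the radius stays fixed.
\item[(ii)] \textbf{A potential that discounts flat directions.} We replace the squared distance to the minimizer by a Moreau envelope of the symmetrized objective. Its Hessian has trace $\cO(\min\{d,\tau R^2/\eps\})$, even if the curved directions vary from point to point.
\item[(iii)] \textbf{Optimal sample complexity in two regimes.} The bound \eqref{eq:N} is optimal for exact values when $Q\le d^2$, by \citet{dorn}. It is also optimal when $d\ge\tau R^2/\eps$ and $\sigma\ge\eps\sqrt{L/\tau}$ (Theorem~\ref{thm:minimax}).
\end{itemize}

Several ingredients are borrowed. We analyze the smoothed objective first, as \citet{yc} do, and we use Nesterov's momentum in the form given by \citet{ao}. Poincar\'e inequalities bound ZO variances in \citet{acpt}. Moreau envelopes serve as potentials in \citet{dd}. That isotropic noise does little harm in flat directions is familiar from private optimization \citep{li}.

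\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Assumptions}

Throughout, $u\sim\mathcal N(0,I_d)$ and $\norm{X}_{L^k}=(\EE|X|^k)^{1/k}$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\cO$ and $\Theta$ hide only absolute constants. We write $D_\phi(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x),y-x}$.

\begin{definition}
Let $m\ge\ell>0$. A function $\phi:\RR^d\to\RR$ is \emph{$(\ell,m)$-regular} if it is convex, its gradient is $\ell$-Lipschitz, and $\tr\nabla^2\phi\le m$ almost everywhere.
\end{definition}

The Hessian exists almost everywhere by Rademacher's theorem. Every convex $L$-smooth function is $(L,dL)$-regular.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is $(L,\tau)$-regular with $L\le\tau\le dL$. It has a minimizer $x^*$ with $\norm{x_0-x^*}\le R$, and $f^*=f(x^*)$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
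Each query uses an independent $\xi$. For all $x$, $\EE f(x,\xi)=f(x)$ and $\EE(f(x,\xi)-f(x))^2\le\sigma^2$.
\end{assumption}

These two assumptions are always in force, $\sigma=0$ is allowed, and $L,\tau,R,\sigma$ are known. The next assumption is used only to replace $d$ by a smaller number.

\begin{assumption}[Bounded fourth moment]\label{as:four}
For all $x$, $\EE(f(x,\xi)-f(x))^4\le\sigma^4$.
\end{assumption}

\subsection{Properties of the Smoothed Objective Function}

For a radius $\alpha>0$, define
\[
F(x)=\EE f(x+\alpha u),\qquad V=L\tau\alpha^2+\sigma^2/\alpha^2 .
\]

\begin{lemma}\label{lem:F}
The function $F$ is infinitely differentiable and $(L,\tau)$-regular, and $f\le F\le f+\tau\alpha^2/2$.
\end{lemma}

The next lemma treats a residual with an arbitrary baseline $y'$. In part (b), the step length may depend on the direction.

\begin{lemma}\label{lem:mom}
Fix $x,v\in\RR^d$ and $y'\in\RR$, and put
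\[
s=\frac{f(x+\alpha u,\xi)-y'}{\alpha},\qquad W=\norm{\nabla F(x)}^2+\frac{(F(x)-y')^2}{\alpha^2}+V .
\]
\begin{enumerate}
\item[(a)] $\EE[su]=\nabla F(x)$, and $\EE[s^2Z]\le CW\norm{Z}_{L^2}$ for every nonnegative function $Z$ of $u$.
\item[(b)] Let $\phi$ be $(\ell,m)$-regular, and suppose that $m\ge d\ell$ or that Assumption~\ref{as:four} holds. If a random variable $h$ satisfies $|h|\le a|s|$ for a constant $a$, then
\[
\EE D_\phi(v+hu,v)\le Cma^2W .
\]
If also $|h|\le\alpha$, then $\EE D_\phi(v+hu,v)^2\le Cm^2\alpha^2a^2W$.
\end{enumerate}
\end{lemma}

\subsection{Accelerated One-Point Residual Feedback Algorithm}

Given $A\ge1/L$, $\eta>0$ and a horizon $T$, let $\rho_0=(LA)^{-1/12}$ and
\begin{equation}\label{eq:sched}
\rho_t=\rho_0+(1-\rho_0)\frac tT,\quad A_t=A\rho_t^{12},\quad a_t=A_t-A_{t-1},\quad \theta_t=\frac{a_t}{A_t},\quad \eta_t=\eta\rho_t^8 .
\end{equation}
Thus $A_0=1/L$ and $A_T=A$. Algorithm~\ref{alg} makes $T+1$ queries, and $s_tu_t$ is exactly the estimator \eqref{eq:res}. The step to $w_t$ is capped so that it is never longer than the probe $\alpha u_t$. The step to $z_t$ is not capped and remains unbiased.

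\begin{algorithm}[ht]
\caption{Accelerated One-Point Residual Feedback}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, radius $\alpha$, and the schedule \eqref{eq:sched}.
\STATE Set $w_0=z_0=x_0$, draw $u_0\sim\mathcal N(0,I_d)$, and query $y_0=f(x_0+\alpha u_0,\xi_0)$.
\FOR{$t=1,\dots,T$}
\STATE $x_t=(1-\theta_t)w_{t-1}+\theta_tz_{t-1}$.
\STATE Draw $u_t\sim\mathcal N(0,I_d)$ and query $y_t=f(x_t+\alpha u_t,\xi_t)$.
\STATE $s_t=(y_t-y_{t-1})/\alpha$ and $h_t=\max\{-\alpha,\min\{\alpha,\eta_ts_t\}\}$.
\STATE $w_t=x_t-h_tu_t$ and $z_t=z_{t-1}-a_ts_tu_t$.
\ENDFOR
\STATE \textbf{Return:} $w_T$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for Algorithm~\ref{alg}}

\subsection{Smooth and Convex Case}\label{sec:cvx}

Let $n=d$. Under Assumption~\ref{as:four} we may instead take $n=\min\{d,\tau A\}$. For a number $\delta\in(0,1/5]$, we require
\begin{equation}\label{eq:cond}
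T\ge\max\Big\{\frac{n\sqrt{LA}}{\delta^2},\ \frac{nA^2V}{\delta R^2}\Big\},\qquad
\frac RT\le\alpha\le\frac{R}{\sqrt{\tau A}},\qquad \eta=\frac{nA}{\delta T^2}.
\end{equation}
The constants $C$ never depend on $\delta$. Lemmas~\ref{lem:P}--\ref{lem:step} assume \eqref{eq:cond} and the normalization $L=R=1$.

We first define the substitute for the squared distance:
\[
H(q)=F(x^*+7q)+F(x^*-7q)-2f^*,\qquad
P(v)=\min_{q\in\RR^d}\Big\{\tfrac12\norm{v-q}^2+AH(q)\Big\}.
\]

\begin{lemma}\label{lem:P}
The function $P$ is even and $(1,98n)$-regular, and $\frac12\norm{\nabla P(v)}^2\le P(v)\le1+\frac12\norm v^2$. Moreover,
\begin{equation}\label{eq:P}
F\big(x^*+c\,(v-\nabla P(v))\big)-f^*\le P(v)/A\qquad\text{for all } v\in\RR^d,\ |c|\le7 .
\end{equation}
\end{lemma}

Put $\lambda_t=A_t\eta_t$, $U_t=\sum_{j=1}^th_ju_j$ and $b_t=(F(w_t)-y_t)/\alpha$. The quantity $b_t$ measures how stale the baseline is. Our potential is
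\begin{equation}
\Psi_t=A_t\big(F(w_t)-f^*\big)+P(z_t-x^*)+P(U_t)+\sqrt\delta\,\lambda_tb_t^2 ,
\end{equation}
a sum of four nonnegative terms. Let $\EE_t$ denote expectation given the history before $u_t$ is drawn, and define
\[
G_t=\norm{\nabla F(x_t)},\qquad W_t=G_t^2+\frac{(F(x_t)-y_{t-1})^2}{\alpha^2}+V,\qquad
\mathcal E_t=\Big\{\max_{0\le j<t}\Psi_j\le150\Big\}.
\]
By Lemma~\ref{lem:mom}, $W_t$ controls the variance of the estimator. We bound it for as long as the potential stays bounded.

\begin{lemma}\label{lem:var}
Let $\Gamma_t=\lambda_tG_t^2+\lambda_{t-1}b_{t-1}^2+1/T$. On $\mathcal E_t$,
\[
\eta_t\,(G_t/\alpha+n)\le C\delta\rho_t^2\qquad\text{and}\qquad \rho_t^2\lambda_tW_t\le C\,\Gamma_t .
\]
\end{lemma}

The descent step and the last term of $\Psi_t$ pay for the first two terms of $\Gamma_t$.

\begin{lemma}\label{lem:step}
If $\delta$ is a sufficiently small absolute constant, then $\EE\Psi_0\le4$, and on $\mathcal E_t$,
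\[
\EE_t\Psi_t\le\Big(1+\frac{a_t}{A}+\frac1T\Big)\Psi_{t-1}+\frac1T .
\]
\end{lemma}

A stopping argument now gives the main theorem, for general $L$ and $R$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ with the following property. Suppose that Assumptions~\ref{as:f} and~\ref{as:var} hold and $A\ge1/L$. Let $n=d$, or let $n=\min\{d,\tau A\}$ if Assumption~\ref{as:four} also holds. If the parameters satisfy \eqref{eq:cond}, then with probability at least $3/4$ the output of Algorithm~\ref{alg} satisfies
\[
f(w_T)-f^*\le150R^2/A .
\]
\end{theorem}

\begin{corollary}\label{cor:cvx}
Let $0<\eps\le LR^2$ and $0<p<1$, and let $N(\eps)$ be as in \eqref{eq:N}.
\begin{enumerate}
\item[(a)] One run with $\cO(N(\eps))$ queries has error at most $\eps$ with probability at least $3/4$.
\item[(b)] Selecting among independent runs gives expected error at most $\eps$ with $\cO(N(\eps))$ queries in total.
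\item[(c)] Error at most $\eps$ with probability $1-p$ costs $\cO(N(\eps)\log^2(2/p))$ queries. If $\sigma=0$, the square can be dropped.
\end{enumerate}
\end{corollary}

For exact values and an arbitrary convex $L$-smooth objective, we obtain
\[
\cO\big(d\sqrt Q+(dQ)^{2/3}\big),\qquad\text{which is }\ \cO(d\sqrt Q)\ \text{ for } Q\le d^2 .
\]
This is the whole range in which the lower bound $d\min\{d,\sqrt Q\}$ is linear in $d$. Compared with \citet{yc}, the exponent of $1/\eps$ is smaller, and neither the Lipschitz assumption nor the requirement $T\gtrsim d^4$ remains. In the stochastic case we also need no smoothness of $f(\cdot,\xi)$ and no bound on the variance of its gradient.

\subsection{Strongly Convex Case and High Precision}\label{sec:sc}

Restarting the method gives a faster rate under strong convexity.

\begin{corollary}\label{cor:sc}
Let $f$ also be $\mu$-strongly convex, with $f(x_0)-f^*\le\Delta$ for known $\mu$ and $\Delta>\eps$. Put $J=\lceil\log_2(\Delta/\eps)\rceil$. Let $d_\mu=d$, or $d_\mu=\min\{d,\tau/\mu\}$ under Assumption~\ref{as:four}. Error at most $\eps$ is reached with probability $1-p$ using
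\[
\cO\bigg(\Big[J d_\mu\sqrt{\frac L\mu}+J\Big(\frac{d_\mu L\tau}{\mu^2}\Big)^{1/3}
+\frac{d_\mu\sqrt{L\tau}\,\sigma}{\mu\eps}+\frac{d_\mu\tau\sigma^2}{\mu\eps^2}\Big]\log^2\frac{2J}{p}\bigg)
\]
queries. If $\sigma=0$, the square on the logarithm can be dropped.
\end{corollary}

For exact values the convergence is thus linear. Applying it to proximal subproblems, in the manner of \citet{lmh}, extends the accelerated rate to every precision.

\begin{corollary}\label{cor:high}
Let $\sigma=0$ and $Q\ge d^2$, with $f$ convex but not necessarily strongly convex. Runs of Algorithm~\ref{alg} on regularized objectives reach error at most $\eps$ with probability $1-p$ using $\cO(d\sqrt Q\log^2(2Q/p))$ queries.
\end{corollary}

\subsection{Dimension-Free Stochastic Case}\label{sec:free}

In high dimension, no algorithm improves on the last term of \eqref{eq:N}.

\begin{theorem}\label{thm:minimax}
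Let $\tau\ge L$, $\eps\le LR^2/144$, $d\ge\tau R^2/\eps$ and $\sigma\ge\eps\sqrt{L/\tau}$. The least number of queries with which a randomized algorithm can guarantee expected error at most $\eps$ under Assumptions~\ref{as:f}--\ref{as:four} is
\[
\Theta\big(\tau^2R^4\sigma^2/\eps^4\big).
\]
\end{theorem}

The upper bound is the new part. The lower bound applies the hypercube argument of \citet{shamir} in dimension proportional to $\tau R^2/\eps$. Our probes have length about $\alpha\sqrt d$, which may exceed $R$. The theorem therefore uses the fact that the problem is unconstrained, and it does not conflict with lower bounds for queries in a ball.

\section{Conclusion}

With momentum and a capped step, residual feedback attains the optimal complexity $\cO(d\sqrt Q)$ for exact values when $Q\le d^2$. Under noise, a bound on the Hessian trace makes its complexity linear in $d$, and a bounded fourth moment makes it independent of $d$.

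We do not claim that \eqref{eq:N} is optimal at intermediate noise levels, or for exact values with $\tau\ll dL$. For fixed $d$ and $\eps\to0$, methods that learn the local geometry have a better dependence on $\eps$ under noise \citep{odg}. Nonsmooth and nonconvex objectives are not treated here.

\appendix

\section{Some Useful Lemmas}

A convex $\ell$-smooth function $\phi$ satisfies the standard inequalities
\begin{equation}\label{eq:std}
\norm{\nabla\phi(y)-\nabla\phi(x)}^2\le2\ell D_\phi(y,x),\qquad \norm{\nabla\phi(x)}^2\le2\ell\big(\phi(x)-\inf\phi\big).
\end{equation}
Symmetrizing the first gives co-coercivity: $\norm{\nabla\phi(y)-\nabla\phi(x)}^2\le\ell\ip{\nabla\phi(y)-\nabla\phi(x),y-x}$.

\begin{lemma}[Gaussian Poincar\'e inequality in $L^k$; \citealp{pisier}]\label{lem:poin}
If $\psi:\RR^d\to\RR$ is continuously differentiable, $\psi(u)$ is integrable and $k\in\{4,8\}$, then $\norm{\psi(u)-\EE\psi(u)}_{L^k}\le C\,(\EE\norm{\nabla\psi(u)}^k)^{1/k}$.
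\end{lemma}

\begin{lemma}\label{lem:D}
If $\phi$ is $(\ell,m)$-regular, then for all $x\in\RR^d$ and $r\in\RR$,
\[
\EE D_\phi(x+ru,x)\le mr^2/2,\qquad \norm{D_\phi(x+ru,x)}_{L^4}\le Cmr^2 .
\]
\end{lemma}

\begin{proof}
By symmetry, assume $r>0$. Since $\nabla\phi$ is Lipschitz, Gaussian integration by parts gives
\[
\frac{d}{dr}\EE\phi(x+ru)=\EE\ip{\nabla\phi(x+ru),u}=r\,\EE\tr\nabla^2\phi(x+ru)\le mr .
\]
Integrating proves the first claim. Next let $\psi(u)=(D_\phi(x+ru,x)+mr^2)^{1/2}$. Then $\EE\psi\le r\sqrt{3m/2}$, and \eqref{eq:std} gives $\norm{\nabla\psi}\le r\sqrt{\ell/2}$. Lemma~\ref{lem:poin} and $\ell\le m$ yield $\norm\psi_{L^8}\le Cr\sqrt m$, which proves the second claim.
\end{proof}

\section{Proofs of Section~\ref{sec:pre}}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Gaussian convolution makes $F$ infinitely differentiable, and $\nabla^2F(x)=\EE\nabla^2f(x+\alpha u)$. This gives regularity. Also $F(x)-f(x)=\EE D_f(x+\alpha u,x)\in[0,\tau\alpha^2/2]$ by Lemma~\ref{lem:D}.
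\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(a) Write $s=\psi(u)+e+\zeta/\alpha$, where
\[
\psi(u)=\frac{f(x+\alpha u)-F(x)}{\alpha},\qquad e=\frac{F(x)-y'}{\alpha},\qquad \EE[\zeta\mid u]=0,\qquad \EE[\zeta^2\mid u]\le\sigma^2 .
\]
We have $\EE\psi=0$ and $\nabla\psi(u)=\nabla f(x+\alpha u)$. Integration by parts gives $\EE[su]=\EE\nabla\psi=\nabla F(x)$.

Let $Y=\norm{\nabla f(x+\alpha u)-\nabla f(x)}$. By \eqref{eq:std} and Lemma~\ref{lem:D}, $\norm Y_{L^4}^2\le CL\tau\alpha^2$. Since $\norm{\nabla\psi}\le\norm{\nabla F(x)}+\EE Y+Y$, Lemma~\ref{lem:poin} gives $\norm\psi_{L^4}^2\le CW$. Hence $\EE[s^2\mid u]\le(\psi+e)^2+\sigma^2/\alpha^2$ has $L^2$ norm at most $CW$. The Cauchy--Schwarz inequality finishes (a).

(b) If $m\ge d\ell$, use $D_\phi(v+hu,v)\le\ell h^2\norm u^2/2$ and apply (a) with $Z=\norm u^2$ and $Z=\norm u^4$.

Otherwise Assumption~\ref{as:four} holds, and the decomposition above gives $\norm s_{L^4}^2\le CW$. Let $r=\norm h_{L^4}$, so that $r^2\le Ca^2W$. We may assume $r>0$. Define the events $E_0=\{|h|\le r\}$ and $E_j=\{2^{j-1}r<|h|\le2^jr\}$ for $j\ge1$. Markov's inequality gives $\PP(E_j)\le16^{1-j}$. On $E_j$, convexity gives
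\[
D_\phi(v+hu,v)\le B_j:=D_\phi(v+2^jru,v)+D_\phi(v-2^jru,v),
\]
and $\norm{B_j}_{L^4}\le Cm4^jr^2$ by Lemma~\ref{lem:D}. By H\"older's inequality,
\begin{align*}
\EE[B_j\mathbf 1_{E_j}]&\le\norm{B_j}_{L^4}\PP(E_j)^{3/4}\le Cmr^22^{-j},\\
\EE[B_j^2\mathbf 1_{E_j}]&\le\norm{B_j}_{L^4}^2\PP(E_j)^{1/2}\le Cm^2r^44^{j}.
\end{align*}
Summing the first line over $j$ proves the first claim. If $|h|\le\alpha$, only indices with $2^jr\le2\alpha$ occur, so the second line sums to at most $Cm^2r^2\alpha^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:cvx}}

We first collect the consequences of \eqref{eq:sched} and \eqref{eq:cond} when $L=R=1$. We have $1\le A_t\le A$, $1\le\tau\le n\le T$ and $\alpha^2\le V$. Substituting the value of $\eta$ gives
\begin{equation}\label{eq:p1}
\eta T\le\delta\sqrt A,\qquad \eta n\le\delta,\qquad A\eta\,(V+A^{-2})\le2/T .
\end{equation}
Since $a_t\le12A\rho_t^{11}/T$, we have $\theta_t\le12/(T\rho_t)$. Using $1/T\le\alpha$ and $T\rho_t\ge\sqrt{A_t}/\delta^2$,
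\begin{equation}\label{eq:p2}
\theta_t\le12\alpha/\rho_t,\qquad \theta_t\le12\delta^2/\sqrt{A_t}\le1/2 .
\end{equation}
Hence $A_t\le2A_{t-1}$. Also $\lambda_t\le4\lambda_{t-1}$, because $\lambda_t=A\eta\rho_t^{20}$ is proportional to $A_t^{5/3}$. Finally,
\begin{equation}\label{eq:p3}
na_t^2\le144\,\delta\rho_t^2\lambda_t,\qquad
T\eta_t^2\le\delta\sqrt A\,\eta\rho_t^{16}\le\delta\rho_t^2\lambda_t,
\end{equation}
where the last step uses $\sqrt A\rho_t^6\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:P}]
The function $H$ is smooth, even, convex and nonnegative. By Lemma~\ref{lem:F}, $\tr\nabla^2H\le98\tau$ and $H(0)\le\tau\alpha^2\le1/A$. So $P$ is even and convex, and choosing $q=0$ gives $P(v)\le1+\norm v^2/2$.

The minimizer $q=q(v)$ solves $q+A\nabla H(q)=v$, and $\nabla P(v)=v-q$. By the implicit function theorem,
\[
\nabla^2P(v)=I-\big(I+A\nabla^2H(q)\big)^{-1}.
\]
This matrix lies between $0$ and $I$ and is at most $A\nabla^2H(q)$. Its trace is therefore at most $\min\{d,98\tau A\}\le98n$.

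The identity $P(v)=\frac12\norm{\nabla P(v)}^2+AH(q)$ gives the gradient bound and $H(q)\le P(v)/A$. For $|c|\le7$, convexity and $F\ge f^*$ give $F(x^*+cq)-f^*\le H(q)$. This proves \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
\emph{Step 1: location of the iterates.} The set $S=\{P\le150\}$ is convex and symmetric. On $\mathcal E_t$ it contains $z_j-x^*$ and $U_j$ for all $j<t$. The updates give $A_jw_j=A_{j-1}w_{j-1}+a_jz_{j-1}-A_j(U_j-U_{j-1})$. Summation by parts yields
\[
w_k=\frac1{A_k}\Big(A_0z_0+\sum_{j=1}^ka_jz_{j-1}\Big)-U_k+\frac1{A_k}\sum_{j=1}^ka_jU_{j-1}.
\]
Therefore $w_{t-1}-x^*\in3S$, $x_t-x^*\in3S$, and $v:=z_{t-1}-w_{t-1}\in4S$.

\emph{Step 2: slope along the momentum direction.} Let $x\in\{w_{t-1},x_t\}$ and fix a sign. By Step 1, $x\pm v=x^*+7v'$ for some $v'\in S$. Put $q=v'-\nabla P(v')$. Then
\[
\pm\ip{\nabla F(x),v}=\ip{\nabla F(x),x^*+7q-x}+7\ip{\nabla F(x),\nabla P(v')}.
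\]
The first term is at most $F(x^*+7q)-F(x)\le150/A$, by convexity, \eqref{eq:P} and $F\ge f^*$. Also $\norm{\nabla P(v')}^2\le300$. Thus
\begin{equation}\label{eq:slope}
|\ip{\nabla F(x),v}|\le C\big(\norm{\nabla F(x)}+1/A\big),\qquad x\in\{w_{t-1},x_t\}.
\end{equation}

\emph{Step 3: size of the gradient.} Let $G'=\norm{\nabla F(w_{t-1})}$. Since $x_t-w_{t-1}=\theta_tv$, co-coercivity and \eqref{eq:slope} give
\[
(G_t-G')^2\le\theta_t\ip{\nabla F(x_t)-\nabla F(w_{t-1}),v}\le C\theta_t(G_t+G'+1/A).
\]
Write $G_t+G'=2\min\{G_t,G'\}+|G_t-G'|$ and solve this quadratic inequality to get
\begin{equation}\label{eq:cmp}
\max\{G_t,G'\}\le C\big(\min\{G_t,G'\}+\theta_t+1/A\big).
\end{equation}
On $\mathcal E_t$, \eqref{eq:std} gives $G'^2\le300/A_{t-1}\le600/A_t$. By \eqref{eq:p2} and \eqref{eq:cmp}, it follows that $G_t\le C/\sqrt{A_t}$. With $1/\alpha\le T$ and \eqref{eq:p1},
\[
\eta_t(G_t/\alpha+n)\le C\rho_t^2\,\eta T/\sqrt A+\rho_t^8\,\eta n\le C\delta\rho_t^2 .
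\]

\emph{Step 4: error of the baseline.} By convexity, $F(x_t)-F(w_{t-1})$ lies between $\theta_t\ip{\nabla F(w_{t-1}),v}$ and $\theta_t\ip{\nabla F(x_t),v}$. By \eqref{eq:slope} and \eqref{eq:cmp}, its absolute value is at most $C\theta_t(G_t+\theta_t+1/A)$. Then \eqref{eq:p2} gives
\[
\frac{|F(x_t)-y_{t-1}|}{\alpha}\le|b_{t-1}|+\frac C{\rho_t}\Big(G_t+\frac\alpha{\rho_t}+\frac1A\Big).
\]
Hence $\rho_t^2W_t\le C\big(b_{t-1}^2+G_t^2+\rho_t^{-2}(V+A^{-2})\big)$. Multiply by $\lambda_t$, and use $\lambda_t\le4\lambda_{t-1}$, $\lambda_t\rho_t^{-2}\le A\eta$ and \eqref{eq:p1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Work on $\mathcal E_t$. We apply Lemma~\ref{lem:mom} conditionally on the past, with $x=x_t$ and $y'=y_{t-1}$. Part (b) applies to $F$ with $(\ell,m)=(1,n)$ and to $P$ with $(\ell,m)=(1,98n)$, because either $n=d$ or Assumption~\ref{as:four} holds. We bound the four terms of $\Psi_t$ in turn.

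\emph{Function value.} Let $\omega_t=\ip{\nabla F(x_t),u_t}$ and $D_t=D_F(w_t,x_t)$, so that
\begin{equation}\label{eq:taylor}
F(w_t)=F(x_t)-h_t\omega_t+D_t .
\end{equation}
The cap changes the step by $|\eta_ts_t-h_t|=(\eta_t|s_t|-\alpha)_+\le\eta_t^2s_t^2/\alpha$. Lemma~\ref{lem:mom} gives
\[
\EE_t[s_t\omega_t]=G_t^2,\qquad \EE_t[s_t^2|\omega_t|]\le CW_tG_t,\qquad \EE_tD_t\le Cn\eta_t^2W_t .
\]
Thus $\EE_tF(w_t)\le F(x_t)-\eta_tG_t^2+C\eta_t^2(G_t/\alpha+n)W_t$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:one}
A_t\,\EE_t\big(F(w_t)-f^*\big)\le A_t\big(F(x_t)-f^*\big)-\lambda_tG_t^2+C\delta\Gamma_t .
\end{equation}

\emph{Momentum variable.} Put $\hat x=z_{t-1}-\nabla P(z_{t-1}-x^*)$. By Lemma~\ref{lem:mom},
\[
\EE_tP(z_t-x^*)\le P(z_{t-1}-x^*)-a_t\ip{\nabla F(x_t),z_{t-1}-\hat x}+Cna_t^2W_t .
\]
Since $a_t(z_{t-1}-\hat x)=a_t(x_t-\hat x)+A_{t-1}(x_t-w_{t-1})$, convexity gives
\begin{equation}\label{eq:couple}
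a_t\ip{\nabla F(x_t),z_{t-1}-\hat x}\ge A_tF(x_t)-A_{t-1}F(w_{t-1})-a_tF(\hat x).
\end{equation}
By \eqref{eq:P} with $c=1$, $F(\hat x)-f^*\le P(z_{t-1}-x^*)/A$. With \eqref{eq:p3} and Lemma~\ref{lem:var}, we obtain
\begin{equation}\label{eq:two}
\begin{aligned}
\EE_tP(z_t-x^*)\le{}&(1+a_t/A)P(z_{t-1}-x^*)+A_{t-1}\big(F(w_{t-1})-f^*\big)\\
&-A_t\big(F(x_t)-f^*\big)+C\delta\Gamma_t .
\end{aligned}
\end{equation}

\emph{Accumulated steps.} Young's inequality and $\norm{\nabla P}^2\le2P$ give
\[
\EE_t\big[h_t\ip{\nabla P(U_{t-1}),u_t}\big]\le\frac{P(U_{t-1})}{T}+\frac T2\,\EE_th_t^2 .
\]
By Lemma~\ref{lem:mom}, $\EE_th_t^2\le C\eta_t^2W_t$ and $\EE_tD_P(U_t,U_{t-1})\le Cn\eta_t^2W_t$. Since $n\le T$, \eqref{eq:p3} and Lemma~\ref{lem:var} yield
\begin{equation}\label{eq:three}
\EE_tP(U_t)\le(1+1/T)P(U_{t-1})+C\delta\Gamma_t .
\end{equation}

\emph{Baseline.} By \eqref{eq:taylor}, $b_t=(F(x_t)-y_t)/\alpha-h_t\omega_t/\alpha+D_t/\alpha$. Lemma~\ref{lem:mom}(a) with $y'=F(x_t)$ bounds the second moment of the first summand by $C(G_t^2+V)$. Parts (a) and (b) with $y'=y_{t-1}$ bound those of the other two by $C\eta_t^2W_tG_t^2/\alpha^2$ and $Cn^2\eta_t^2W_t$. Lemma~\ref{lem:var} and \eqref{eq:p1} now give
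\begin{equation}\label{eq:four}
\lambda_t\EE_tb_t^2\le C(\lambda_tG_t^2+1/T)+C\delta^2\Gamma_t .
\end{equation}

Adding \eqref{eq:one}, \eqref{eq:two}, \eqref{eq:three} and $\sqrt\delta$ times \eqref{eq:four}, we find
\[
\EE_t\Psi_t\le\Big(1+\frac{a_t}A+\frac1T\Big)\Psi_{t-1}
-(1-C\sqrt\delta)\lambda_tG_t^2-(\sqrt\delta-C\delta)\lambda_{t-1}b_{t-1}^2+\frac{C\sqrt\delta}{T}.
\]
The recursion follows once $C\sqrt\delta\le1$.

At $t=0$ we have $F(x_0)-f^*\le\frac12+\frac12\tau\alpha^2\le1$, $P(x_0-x^*)\le\frac32$ and $P(0)\le1$. Moreover $\norm{\nabla F(x_0)}^2\le2$ and $\lambda_0\le\eta\le1$. By Lemma~\ref{lem:mom}(a) and \eqref{eq:p1}, $\lambda_0\EE b_0^2\le C\lambda_0(2+V)\le C$. Hence $\EE\Psi_0\le\frac72+C\sqrt\delta\le4$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $f(x)$ by $f(Rx)/(LR^2)$, and replace $(\alpha,\sigma,\tau,A,\eta)$ by $(\alpha/R,\ \sigma/(LR^2),\ \tau/L,\ LA,\ L\eta)$. This divides the iterates by $R$ and preserves $n$ and \eqref{eq:cond}. So assume $L=R=1$.

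Let $\nu$ be the first $t\in\{0,\dots,T\}$ with $\Psi_t>150$, and let $\nu=T$ if there is none. Then $\{\nu\ge t\}=\mathcal E_t$ for $1\le t\le T$. Put $\Pi_t=\prod_{j=1}^t(1+a_j/A+1/T)$, so that $1\le\Pi_t\le e^2$. On $\mathcal E_t$, Lemma~\ref{lem:step} gives
\[
\EE_t[\Psi_t/\Pi_t]\le\Psi_{t-1}/\Pi_{t-1}+1/T .
\]
Summing up to the stopping time gives $\EE[\Psi_\nu/\Pi_\nu]\le5$, so $\EE\Psi_\nu\le5e^2<37$. By Markov's inequality, $\Psi_\nu\le150$ with probability at least $3/4$. On that event $\nu=T$, and $f(w_T)-f^*\le F(w_T)-f^*\le150/A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvx}]
(a) Take $A=150R^2/\eps$, so that $n\le150d_\eps$. Take $T=\lceil C_0N(\eps)\rceil$ for a large absolute constant $C_0$, and
\[
\alpha^2=\max\Big\{\frac{R^2}{T^2},\ \min\Big\{\frac{\sigma}{\sqrt{L\tau}},\frac{R^2}{\tau A}\Big\}\Big\}.
\]
The first term of \eqref{eq:N} gives $T\ge n\sqrt{LA}/\delta^2$. Since $n\ge\tau/L\ge1$, this implies $T\ge\sqrt{\tau A}$, so $\alpha$ lies in the required interval. Furthermore,
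\[
V\le\frac{L\tau R^2}{T^2}+2\sqrt{L\tau}\,\sigma+\frac{\tau A\sigma^2}{R^2}.
\]
The last three terms of \eqref{eq:N} handle these three summands, in order, and give $T\ge nA^2V/(\delta R^2)$. Theorem~\ref{thm:main} applies.

(b) Let $J=\lfloor\log_2Q\rfloor$. For $j=0,\dots,J$, make $j+1$ independent runs with precision $2^j\eps$. Since $N(2^j\eps)\le2^{-j/2}N(\eps)$, they cost $\cO(N(\eps))$ in total. Their outputs and $x_0$ form $k\le(J+2)^2$ candidates. The smallest error $X$ among them satisfies $X\le LR^2/2\le2^J\eps$ and $\PP(X>2^j\eps)\le4^{-j-1}$. Hence $\EE X\le2\eps$.

Average $1+\lfloor k\sigma^2/\eps^2\rfloor$ fresh queries at each candidate, and select the smallest average. Each average has variance at most $\eps^2/k$, so the largest estimation error has mean at most $\eps$. The selected point therefore has expected error at most $4\eps$. Selection costs at most $k+k^2\sigma^2/\eps^2=\cO(\sqrt Q+Q\sigma^2/\eps^2)=\cO(N(\eps))$ queries. Finally, replace $\eps$ by $\eps/4$.

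(c) Among $k=\lceil\log_4(2/p)\rceil$ runs with precision $\eps/2$, one succeeds with probability at least $1-p/2$. Estimate each output's value by the median of $\cO(\log(2k/p))$ averages, each of $\cO(1+\sigma^2/\eps^2)$ queries. By Chebyshev's and Hoeffding's inequalities, all estimates are within $\eps/4$ with probability at least $1-p/2$. Select the smallest. If $\sigma=0$, one query per output suffices.
\end{proof}

\section{Proofs of Section~\ref{sec:sc}}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Let $\eps_j=2^{J-j}\eps$, so that $\eps_0\ge\Delta$. A point with error at most $\eps_{j-1}$ is within distance $R_j=2\sqrt{\eps_j/\mu}$ of $x^*$. In stage $j=1,\dots,J$, apply Corollary~\ref{cor:cvx}(c) from the previous output, with radius $R_j$, precision $\eps_j$ and failure probability $p/J$. All stages succeed with probability at least $1-p$.

Since $R_j^2/\eps_j=4/\mu$, the first two terms of \eqref{eq:N} are the same in every stage. The last two are proportional to $\eps_j^{-1}$ and $\eps_j^{-2}$, and sum geometrically.
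\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
Let $\beta=L/d^2$, $f_y(x)=f(x)+\frac\beta2\norm{x-y}^2$ and $\phi(y)=\min_xf_y(x)$. The function $\phi$ is convex and $\beta$-smooth, with $\min\phi=\phi(x^*)=f^*$ and $\nabla\phi(y)=\beta(y-\arg\min f_y)$. Put $m=\lceil4\sqrt Q/d\rceil\le5\sqrt Q/d$ and $\eps'=\eps/(5000Q)$.

Suppose $\norm{y-x^*}\le2R$. Then $f_y$ is $2L$-smooth and $\beta$-strongly convex, and its error at $y$ is at most $2LR^2$. Corollary~\ref{cor:sc} minimizes $f_y$ to precision $\eps'$, with failure probability $p/(m+1)$, in $\cO(d^2\log^2(2Q/p))$ queries. A successful call gives $\nabla\phi(y)$ up to an error of norm at most $\sqrt{2\beta\eps'}\le\eps/(50R)$.

We use these calls in an accelerated method with inexact gradients, as in \citet{slb}. The following notation is local to this proof. Let $A_0=0$ and $A_k=A_{k-1}+a_k=\beta a_k^2$ with $a_k>0$. Then $k^2/(4\beta)\le A_k\le k^2/\beta$, so $4R^2/\eps\le A_m\le25R^2/\eps$. Starting from $w_0=z_0=x_0$, iterate
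\[
x_k=\frac{A_{k-1}w_{k-1}+a_kz_{k-1}}{A_k},\qquad w_k=x_k-\frac{g_k+e_k}{\beta},\qquad z_k=z_{k-1}-a_k(g_k+e_k),
\]
where $g_k=\nabla\phi(x_k)$ and $e_k$ is the error of the call at $x_k$. Since $A_kw_k=A_{k-1}w_{k-1}+a_kz_k$, both $w_k$ and $x_{k+1}$ are convex combinations of $z_0,\dots,z_k$. Smoothness and direct expansion give
\begin{align*}
A_k\phi(w_k)&\le A_k\phi(x_k)-\tfrac12a_k^2\big(\norm{g_k}^2-\norm{e_k}^2\big),\\
\tfrac12\norm{z_k-x^*}^2&=\tfrac12\norm{z_{k-1}-x^*}^2-a_k\ip{g_k,z_{k-1}-x^*}-a_k\ip{e_k,z_k-x^*}+\tfrac12a_k^2\big(\norm{g_k}^2-\norm{e_k}^2\big).
\end{align*}
Let $\Phi_k=A_k(\phi(w_k)-f^*)+\frac12\norm{z_k-x^*}^2$. Add the two lines and use \eqref{eq:couple} with $\phi$ and $x^*$ in place of $F$ and $\hat x$. This gives $\Phi_k\le\Phi_{k-1}+a_k\norm{e_k}\sqrt{2\Phi_k}$, and hence $\sqrt{\Phi_k}\le\sqrt{\Phi_{k-1}}+\sqrt2a_k\norm{e_k}$.

As long as the calls succeed, it follows that $\Phi_k\le2R^2$. Thus $\norm{z_k-x^*}\le2R$, which justifies the next call. In particular $\phi(w_m)-f^*\le\eps/2$. A last call at $y=w_m$ returns $x$ with $f(x)\le f_y(x)\le\phi(w_m)+\eps'\le f^*+\eps$. There are $m+1=\cO(\sqrt Q/d)$ calls, and all succeed with probability at least $1-p$.
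\end{proof}

\section{Proof of Section~\ref{sec:free}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $K=\tau R^2/\eps\le d$ and $\gamma=\sqrt{\tau/L}\,\sigma/\eps\ge1$. The four terms of \eqref{eq:N} equal $K\sqrt Q$, $(K^2Q)^{1/3}$, $KQ\gamma$ and $KQ\gamma^2$. The last is the largest, and it equals $\tau^2R^4\sigma^2/\eps^4$. Apply Corollary~\ref{cor:cvx}(b).

\emph{Lower bound.} Take $x_0=0$, $k=\lfloor K/144\rfloor$ and $r=R/\sqrt k$. Since $K\ge Q\ge144$, we have $K/288\le k\le d$. Let $\chi(s)=(s^2-\sin s)/2$. Then $\frac12\le\chi''\le\frac32$, $\chi(0)=0$ and $\chi'(0)=-\frac12$. So $\chi\ge0$ on $(-\infty,0]$, its minimizer lies in $(0,1]$, and $\min\chi\le-\frac1{12}$. For $v\in\{\pm1\}^k$, define
\[
f_v(x)=\frac{96\eps}{k}\sum_{i=1}^k\chi(v_ix_i/r).
\]
This function is convex. Its Hessian has norm at most $144\eps/R^2\le L$ and trace at most $144k\eps/R^2\le\tau$, and it has a minimizer of norm at most $R$. Add independent $\mathcal N(0,\sigma^2/2)$ noise to each query. Assumptions~\ref{as:f}--\ref{as:four} then hold.

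Flipping one sign $v_i$ changes $f_v$ by at most $96\eps/k$ at every point. By the chain rule, the Kullback--Leibler divergence between the two laws of a $T$-query transcript is at most $T(96\eps)^2/(k\sigma)^2$. Suppose $T\le k^2\sigma^2/(2\cdot96^2\eps^2)$. Pinsker's inequality then bounds their total variation distance by $1/2$.

For uniformly random $v$, any output $\hat x$ therefore has $\PP(v_i\hat x_i\le0)\ge1/4$ for each $i\le k$. Each such coordinate contributes at least $8\eps/k$ to the error, so the expected error is at least $2\eps$. Hence more than $k^2\sigma^2/(2\cdot96^2\eps^2)=\Omega(\tau^2R^4\sigma^2/\eps^4)$ queries are necessary.
\end{proof}

\end{document}
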